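Claude

*Autonomous unpublished manuscript*

# WEIGHTED CENTERS OF SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS ARE THE EIGENVALUES OF A MATRIX PARABOLA

**ABSTRACT**

Sturm showed that, near the solution set of a monotone linear complementarity problem (LCP), a trajectory of weighted centers is well approximated by parabolas in the square root $t$ of the barrier parameter. We show that a parabola becomes exact when numbers are replaced by matrices. For every monotone, or more generally sufficient, LCP we construct commuting real symmetric matrices of degree at most two in $t$ that satisfy the centering equations identically. Their joint eigenvalues are the weighted centers of all strictly feasible orthants. No nondegeneracy is assumed. The coefficients come from the complementary basic solutions, the diagonal pivots and the exchange pivots. The order of the matrices can be exponential, but it is the least possible for almost every right-hand side. As consequences, strict complementarity fails exactly when the limit of the trajectory is a multiple eigenvalue, and the dual objective value on the central path of a nondegenerate linear program is an eigenvalue of the diagonal matrix of basic objective values minus $t^2$ times a combinatorial Laplacian.

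**AMS subject classification:** 90C33, 90C51, 15A22.

**Key words.** linear complementarity problem, central path, principal pivoting, determinantal representation, strict complementarity.

## 1. Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, and put
$$\mathcal A=\{z=(x,s)\mid Qx+Rs=b\},\qquad \mathcal L=\{(u,v)\mid Qu+Rv=0\}.$$
The horizontal LCP asks for a nonnegative $z\in\mathcal A$ with $x_js_j=0$ for all $j$. We assume throughout that there is a $\kappa\ge0$ with
$$(1+4\kappa)\sum_{u_jv_j>0}u_jv_j+\sum_{u_jv_j<0}u_jv_j\ge0\quad\text{for all }(u,v)\in\mathcal L. \tag{1}$$
Such problems are called *sufficient* [14, 22]. The case $\kappa=0$ is the *monotone* LCP, which includes linear and convex quadratic programming. The problems $s=Mx+q$ with a P-matrix $M$ (all principal minors positive) are also sufficient [14].

Given weights $w>0$, interior point methods follow the positive solution $z(t)$ of
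$$Qx+Rs=b,\qquad x_js_j=t^2w_j^2\quad(j=1,\dots,n) \tag{2}$$
as $t\downarrow0$. Sturm [21] proposed to work with $t$ in place of the barrier parameter $\mu=t^2$. For monotone problems he proved that $\dot z$ and $\ddot z$ stay bounded. Hence a predictor that is quadratic in $t$ converges superlinearly, even if some pairs $(x_j,s_j)$ vanish in every solution. He called these the *double root* variables.

Stoer and Wechs [19] showed that $z(t)$ is analytic at $t=0$ for sufficient problems, which led to predictors of any order [20]. Reparameterizations for semidefinite programming are studied in [2, 17]. These results describe the trajectory near its limit. As a complete algebraic curve, it has been studied for linear programming [6, 7], and its degree has been studied for generic quadratic programs [12].

We ask whether there is an exact statement behind Sturm's parabolas. Take $n=1$, $w=1$ and $s=x+q$. The trajectory $x(t)=-q/2+\sqrt{q^2/4+t^2}$ is not a parabola when $q\neq0$. However, the matrices
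$$\mathbf X(t)=\begin{bmatrix}0&t\\t&-q\end{bmatrix},\qquad \mathbf S(t)=\begin{bmatrix}q&t\\t&0\end{bmatrix}$$
satisfy $\mathbf S=\mathbf X+qI$ and $\mathbf X\mathbf S=t^2I$, and $x(t)$ is an eigenvalue of $\mathbf X(t)$. The diagonals hold the two complementary basic solutions. Strict complementarity fails for $q=0$, which is when $\mathbf X(0)$ has a double eigenvalue.

Our main result, Theorem 3.1, is that every sufficient LCP has such a matrix solution. It has degree at most two in $t$ and is given explicitly by the tableaux of principal pivoting. For generic data its order cannot be reduced (Theorem 3.2). We draw the following consequences.

- If there are interior points, double root variables exist if and only if $z(0)$ is a multiple eigenvalue.
- Up to an explicit term, $\ddot z$ is a sum of repulsions from the centers of the other orthants.
- In a nondegenerate linear program, the dual objective values on the central paths of all orthants are the eigenvalues of $\operatorname{diag}(f)-\mu\,\partial^{\mathrm T}\partial$. Here $f$ lists the objective values of the bases, and $\partial$ is a $0,\pm1$ matrix that depends only on which column sets are bases.
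- The sum of any convex function over all centers is convex in $\mu$ for linear programs, and convex in $(tw,q)$ for P-matrices. For P-matrices we also determine which linear functions of the positive center are convex in $(tw,q)$.

These results are structural, and no faster algorithm is claimed.

Several of the ideas have precedents. It is classical that the roots of a polynomial system are joint eigenvalues of multiplication matrices [5, Chapter 2]. In general those matrices are neither symmetric nor polynomial in a parameter. Symmetric representations of real-rooted polynomials in two variables exist by theorems of Helton and Vinnikov [11] and Hanselka [10], and the link with planar central curves was noted in [7]. Those theorems give no formula in the data of the problem.

The closest work concerns analytic centers of hyperplane arrangements. Varchenko [23] describes them by commuting symmetric operators built from circuits, and Kummer and Vinzant [16] give a definite determinantal formula for reciprocal linear spaces. Our quadratic coefficient, and the passage to a subspace for degenerate data, have counterparts in [23]. Neither paper treats quadratic objectives or complementarity problems. The term linear in $t$, which is responsible for the double roots, does not occur there.

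Section 2 collects facts on pivoting. Section 3 contains the construction and its minimality, and Section 4 the consequences. Some open questions follow in Section 5.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e$ for the all-one vector and $e_j$ for a unit vector. For $J\subseteq[n]$, the complement is $\bar J$, and $J^j$ is the symmetric difference $J\triangle\{j\}$. The linear part of an affine function $\ell$ is $\ell'$. A vector $z$ is a *joint eigenvalue* of matrices $Z_i$ if there is one $\psi\ne0$ with $Z_i\psi=z_i\psi$ for all $i$.

## 2. Preliminaries

By (1), no $(u,v)\in\mathcal L$ can have all products $u_jv_j\le0$ with one of them negative. Taking $v=-\Lambda u$ shows that $R\Lambda-Q$ is nonsingular for every positive diagonal matrix $\Lambda$. In particular $\dim\mathcal L=n$, and the Jacobian of (2) is nonsingular at every real solution with $t\neq0$.

For $J\subseteq[n]$, let $C_J$ be the matrix whose $j$th column is that of $-Q$ if $j\in J$, and that of $R$ otherwise. With $\Delta_J=\det C_J$,
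$$\det(R\Lambda-Q)=\sum_J\Delta_J\prod_{j\notin J}\Lambda_{jj}.$$
The left side has constant sign. After multiplying one equation by $-1$ if needed, we take this sign to be positive. Choosing $\Lambda_{jj}=\epsilon$ on $J$ and $\Lambda_{jj}=1/\epsilon$ on $\bar J$, and letting $\epsilon\downarrow0$, gives $\Delta_J\ge0$. The nonempty family
$$\mathcal B=\{J\mid\Delta_J>0\}$$
consists of the *complementary bases*, feasible or not. For $s=Mx+q$ we have $\Delta_J=\det M_{JJ}$.

For any $J\subseteq[n]$, define the basic and nonbasic parts of $z=(x,s)$ by
$$(\xi^J_j(z),\eta^J_j(z))=\begin{cases}(x_j,s_j)&\text{if }j\in J,\\ (s_j,x_j)&\text{if }j\notin J.\end{cases}$$
If $J\in\mathcal B$, then $\eta^J$ is a coordinate system on $\mathcal A$ and on $\mathcal L$. Define the basic solution $\bar z^J\in\mathcal A$ by $\eta^J(\bar z^J)=0$, and the direction $d^{J,j}\in\mathcal L$ by $\eta^J(d^{J,j})=e_j$. Then
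$$z=\bar z^J+\sum_{j=1}^n\eta^J_j(z)\,d^{J,j}\qquad\text{for all }z\in\mathcal A. \tag{3}$$
The basic part of (3) is the tableau $\xi^J=q^J+M^J\eta^J$, where $q^J=\xi^J(\bar z^J)$ and $M^J_{kj}=\xi^J_k(d^{J,j})$. We call $b$ *nondegenerate* if no $q^J$ has a zero entry. Each map $b\mapsto q^J$ is a linear bijection, so this excludes finitely many hyperplanes.

The next lemma is familiar from principal pivoting and the criss-cross method [4, 8].

**Lemma 2.1.** *Let $J\in\mathcal B$.*

1. *$\Delta_{J\triangle S}=\Delta_J\det M^J_{SS}$ for every $S\subseteq[n]$.*
2. *If $J^j\in\mathcal B$, then $\Delta_Jd^{J,j}=\Delta_{J^j}d^{J^j,j}$.*
3. *If $J^j\notin\mathcal B$ and $k\ne j$, then either $M^J_{jk}=M^J_{kj}=0$ or $M^J_{jk}M^J_{kj}<0$. In the monotone case $M^J_{jk}=-M^J_{kj}$.*

Proof:

1. Let $E$ be diagonal with entries $-1$ on $J$ and $1$ on $\bar J$. The equations of $\mathcal A$ read $C_JE\xi^J-C_{\bar J}E\eta^J=b$, so $M^J=EC_J^{-1}C_{\bar J}E$. The matrix $C_J^{-1}C_{J\triangle S}$ agrees with $C_J^{-1}C_{\bar J}$ in the columns of $S$, and with the identity in the other columns. Its determinant is therefore $\det M^J_{SS}$.

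2. We have $\eta^{J^j}(d^{J,j})=M^J_{jj}e_j$, and $M^J_{jj}=\Delta_{J^j}/\Delta_J$ by part 1.

3. Here $M^J_{jj}=0$. For $(u,v)=\alpha d^{J,j}+d^{J,k}$, the only products $u_iv_i$ that can be nonzero are $\alpha M^J_{jk}$ and $\alpha M^J_{kj}+M^J_{kk}$. Divide (1) by $|\alpha|$ and let $\alpha\to\pm\infty$. Then (1) holds for both pairs of products $\pm(M^J_{jk},M^J_{kj})$, which gives the two claims. □

A step from a basis $J$ to a basis $J^j$ is a *diagonal pivot*. An *exchange pivot* passes through a member of
$$\mathcal K=\{K\notin\mathcal B\mid I(K)\ne\emptyset\},\qquad I(K)=\{j\mid K^j\in\mathcal B\}.$$

**Lemma 2.2.** *Let $K\in\mathcal K$. Up to scaling, there is exactly one nonzero $d^K\in\mathcal L$ with $\eta^K(d^K)=0$. The vector $a^K=\xi^K(d^K)$ has support $I(K)$, and*
$$d^{K^j,j}=d^K/a^K_j\qquad\text{for }j\in I(K). \tag{4}$$
*There is a number $\beta_K$, linear in $b$, such that*
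$$\sum_{j\in I(K)}\frac{\Delta_{K^j}}{a^K_j}\,\eta^K_j(z)=\beta_K\qquad\text{for all }z\in\mathcal A. \tag{5}$$
*In the monotone case, $d^K$ can be scaled so that $(a^K_j)^2=\Delta_{K^j}$ for all $j\in I(K)$.*

Proof:

Take any $j\in I(K)$ and put $J=K^j$, so that $M^J_{jj}=0$. The condition $\eta^K(d)=0$ says that $\eta^J_k(d)=0$ for $k\ne j$ and that $\xi^J_j(d)=0$. Its solutions in $\mathcal L$ are the multiples of $d^{J,j}$. Since $\xi^K_j(d^{J,j})=1$, this proves uniqueness and (4).

For the other claims we may scale so that $d^K=d^{J,j}$. Then $a^K_j=1$, and for $k\ne j$,
$$a^K_k=M^J_{kj},\qquad \Delta_{K^k}=-\Delta_JM^J_{jk}M^J_{kj}.$$
By Lemma 2.1, the conditions $k\in I(K)$, $M^J_{kj}\ne0$ and $M^J_{jk}\ne0$ are equivalent. Hence the left side of (5) is
$$\Delta_J\Big(\xi^J_j(z)-\sum_{k\ne j}M^J_{jk}\eta^J_k(z)\Big)=\Delta_Jq^J_j .$$
In the monotone case, $\Delta_{K^k}/(a^K_k)^2=\Delta_J$ for all $k\in I(K)$, so it suffices to multiply $d^K$ by $\sqrt{\Delta_J}$. □

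The proof shows that all $\beta_K$ are nonzero if $b$ is nondegenerate.

For $\sigma\in\{-1,1\}^n$, let $\mathcal O_\sigma$ be the orthant where $\sigma_jx_j>0$ and $\sigma_js_j>0$ for all $j$. Put
$$\Sigma=\{\sigma\mid\mathcal A\cap\mathcal O_\sigma\ne\emptyset\},\qquad N=|\Sigma|.$$
We use the following theorem of Kojima et al. [14, Chapter 4]: if a sufficient LCP has a positive point in $\mathcal A$, then (2) has exactly one positive solution for all $t>0$ and $w>0$. They state it for the standard form, to which any tableau reduces our problem.

Condition (1) is unchanged when a pair $(x_j,s_j)$ changes sign. So for $t>0$, system (2) has exactly one solution $z_\sigma(t)$ in $\mathcal O_\sigma$ for each $\sigma\in\Sigma$, and no other real solution. We call these solutions the *centers*. They are smooth in $t>0$, and the usual trajectory is $z(t)=z_e(t)$.

## 3. The matrix parabola

Fix $w>0$. For $K\in\mathcal K$, define $g^K\in\mathbb R^{\mathcal B}$ by
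$$g^K_{K^j}=\frac{w_j\sqrt{\Delta_{K^j}}}{a^K_j}\qquad\text{for }j\in I(K),$$
with all other entries zero. In the monotone case, the scaling of Lemma 2.2 makes these entries $\pm w_j$.

To an affine function $\ell$ on $\mathbb R^{2n}$ we attach three matrices with rows and columns indexed by $\mathcal B$:
$$D_\ell=\operatorname{diag}\big(\ell(\bar z^J)\big),\qquad (H_\ell)_{J,J^j}=\frac{w_j\,\Delta_J\,\ell'(d^{J,j})}{\sqrt{\Delta_J\Delta_{J^j}}},\qquad L_\ell=\sum_{K:\ \beta_K\ne0}\frac{\ell'(d^K)}{\beta_K}\,g^K(g^K)^{\mathrm T}. \tag{6}$$
Entries of $H_\ell$ that do not correspond to a diagonal pivot are zero. All three matrices are symmetric; for $H_\ell$ this is part 2 of Lemma 2.1. The matrix $L_\ell$ does not depend on the scaling of the $d^K$.

Let $\Pi$ be the orthogonal projection onto
$$V=\{\psi\in\mathbb R^{\mathcal B}\mid (g^K)^{\mathrm T}\psi=0\text{ for all }K\in\mathcal K\text{ with }\beta_K=0\}.$$
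This subspace does not depend on $t$. It is the whole space if $b$ is nondegenerate. For a P-matrix we have $\mathcal K=\emptyset$, so it is the whole space for every $b$. Define the symmetric operator
$$A_\ell(t)=\Pi\,(D_\ell+tH_\ell+t^2L_\ell)\big|_V ,$$
which we regard as a matrix in a fixed orthonormal basis of $V$. For the coordinate functions $\ell=x_j$ and $\ell=s_j$, we write $\mathbf X_j(t)$ and $\mathbf S_j(t)$. The tuple of these $2n$ matrices is $\mathbf Z(t)$.

### 3.1. Centers are eigenvalues

**Lemma 3.1.** *Let $t>0$, and let $z$ be a real or complex solution of (2). Define*
$$\psi_J(z)=\sqrt{\Delta_J}\,\prod_{j\in J}\frac{x_j}{tw_j}\qquad(J\in\mathcal B). \tag{7}$$
*Then $z$ is real, $0\ne\psi(z)\in V$, and $A_\ell(t)\psi(z)=\ell(z)\psi(z)$ for every affine $\ell$.*

Proof:

Write $\psi=\psi(z)$, and put $m_J=\prod_{j\in J}x_j/(tw_j)$ for all $J\subseteq[n]$. These numbers are nonzero. The equation $x_js_j=t^2w_j^2$ gives
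$$\eta^J_j(z)\,m_J=tw_j\,m_{J^j}, \tag{8}$$
both for $j\in J$ and for $j\notin J$. The linear identities (3) and (5) also hold for complex $z$. Multiplying (5) by $m_K$ and using (8), we get
$$\beta_Km_K=t\,(g^K)^{\mathrm T}\psi. \tag{9}$$
So $\psi$ lies in the complexification of $V$.

Next apply $\ell$ to (3) and multiply by $\psi_J$. By (8),
$$\ell(z)\psi_J=\ell(\bar z^J)\psi_J+t\sum_{j=1}^n w_j\sqrt{\Delta_J}\,\ell'(d^{J,j})\,m_{J^j}.$$
If $J^j\in\mathcal B$, the $j$th term of the sum is $(H_\ell)_{J,J^j}\psi_{J^j}$. Otherwise $K=J^j$ belongs to $\mathcal K$, and by (4) the term is $\ell'(d^K)m_Kg^K_J$. Therefore
$$\ell(z)\psi=D_\ell\psi+tH_\ell\psi+t\sum_{K\in\mathcal K}\ell'(d^K)\,m_K\,g^K .$$
By (9), the terms with $\beta_K\ne0$ contribute $t^2L_\ell\psi$. The remaining terms are annihilated by $\Pi$. This proves the eigenvalue equation.

Each coordinate of $z$ is now an eigenvalue of a real symmetric matrix, so $z$ and $\psi$ are real. □

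### 3.2. There are no other eigenvalues

Let $\phi_\sigma(t)=\psi(z_\sigma(t))/\|\psi(z_\sigma(t))\|$.

**Lemma 3.2.** *For $t>0$, the vectors $\phi_\sigma(t)$ with $\sigma\in\Sigma$ form an orthonormal basis of $V$.*

Proof:

Two distinct centers differ in some coordinate, so their vectors belong to different eigenvalues of a symmetric matrix. Hence the $\phi_\sigma$ are orthonormal. It remains to show that they span $V$.

First let $b$ be nondegenerate. For $J\in\mathcal B$, let $\sigma$ be the sign vector of $q^J$. The point $\bar z^J+\epsilon\sum_j\sigma_jd^{J,j}$ lies in $\mathcal O_\sigma$ for small $\epsilon>0$, so $\sigma\in\Sigma$.

Suppose that another basis $J'$ gave the same $\sigma$, and put $(u,v)=\bar z^J-\bar z^{J'}$. Then $u_jv_j=-q^J_jq^{J'}_j<0$ on $J\triangle J'$, and $u_jv_j=0$ elsewhere. This contradicts (1). Thus $N\ge|\mathcal B|=\dim V$, as required.

For general $b$, choose nondegenerate $b^\nu\to b$. The objects $\mathcal B$, $\mathcal K$, $d^K$, $g^K$ and $H_\ell$ do not depend on $b$, while $\bar z^J$ and $\beta_K$ are linear in $b$. List the centers for $b^\nu$ at the given $t$ as $z^{\nu,r}$, $r=1,\dots,|\mathcal B|$, with unit vectors $\phi^{\nu,r}$.

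Pass to a subsequence on which each $\phi^{\nu,r}$ has a limit $\phi^r$, and each $z^{\nu,r}$ either converges or has a coordinate tending to $\pm\infty$. The $\phi^r$ form an orthonormal basis of $\mathbb R^{\mathcal B}$.

If $z^{\nu,r}$ converges, its limit is a center for $b$. By (7), $\phi^r$ is then one of the $\phi_\sigma$.

Otherwise, let $\ell$ be a divergent coordinate, and let $A^\nu_\ell$ be the matrix for $b^\nu$. For $\phi\in V$, the vectors $A^\nu_\ell\phi$ are bounded, because every term of (6) whose denominator tends to zero annihilates $\phi$. By symmetry,
$$\ell(z^{\nu,r})\,\phi^{\mathrm T}\phi^{\nu,r}=(A^\nu_\ell\phi)^{\mathrm T}\phi^{\nu,r}$$
is bounded. It follows that $\phi^{\mathrm T}\phi^r=0$.

So each $\phi^r$ is either one of the $\phi_\sigma$ or orthogonal to $V$. Hence the $\phi_\sigma$ span $V$. □

### 3.3. Summary of the construction

**Theorem 3.1.** *Consider a sufficient LCP with any right-hand side $b$ and any weights $w>0$. Then $\dim V=N$. The real symmetric matrices $\mathbf X_j(t)$ and $\mathbf S_j(t)$ have degree at most two in $t$. For each $t$ they commute with one another and satisfy*
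$$\sum_{j=1}^n\big(Q_{ij}\mathbf X_j(t)+R_{ij}\mathbf S_j(t)\big)=b_iI,\qquad \mathbf X_i(t)\mathbf S_i(t)=t^2w_i^2I\qquad(i=1,\dots,n).$$
*For $t>0$, their joint eigenvalues are exactly the centers $z_\sigma(t)$, each occurring once. For every affine $\ell$,*
$$\prod_{\sigma\in\Sigma}\big(\lambda-\ell(z_\sigma(t))\big)=\det\big(\lambda I-A_\ell(t)\big). \tag{10}$$

Proof:

Let $t>0$. By Lemmas 3.1 and 3.2, every $A_\ell(t)$ is diagonal in the basis $\phi_\sigma(t)$, with entries $\ell(z_\sigma(t))$. This proves all claims for $t>0$. The commutation relations and the matrix equations are polynomial in $t$, so they hold for every $t$. □

As an example with both kinds of pivots, take $s_j=x_1+x_2+q_j$ for $j=1,2$, with $w=e$ and $q_1\ne q_2$. The bases are $\emptyset,\{1\},\{2\}$, and $\mathcal K$ consists of $\{1,2\}$. With $\rho=t^2/(q_1-q_2)$, formula (6) gives
$$\mathbf X_1=\begin{bmatrix}0&t&0\\t&\rho-q_1&-\rho\\0&-\rho&\rho\end{bmatrix},\qquad \mathbf S_1=\begin{bmatrix}q_1&t&t\\t&0&0\\t&0&q_1-q_2\end{bmatrix},$$
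whose product is $t^2I$.

**Remark.** The squared entries of $\phi_\sigma$ form a probability distribution on the bases, proportional to $\Delta_J\prod_{j\in J}x_j/s_j$. In linear programming, these are the weights that express a scaled least squares solution as an average of basic solutions [3].

### 3.4. Minimality

One might hope for smaller matrices that carry only the positive trajectory. For generic data there are none, even if symmetry, commutativity and the degree bound are given up.

**Theorem 3.2.** *Let $Q,R$ satisfy (1), and consider either of two situations:*

- *(a) $w$ is fixed, and $b$ lies outside a certain proper algebraic subset;*
- *(b) $b$ is fixed, at least one $q^J$ has no zero entry, and $w$ lies outside a certain proper algebraic subset.*

*Let $\sigma\in\Sigma$. If a tuple $Z(t)$ of complex matrix polynomials of order $m$ has $z_\sigma(t)$ as a joint eigenvalue for infinitely many $t>0$, then $m\ge N$. In situation (a), $N=|\mathcal B|$.*

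Proof:

Let $\theta=b$ in (a), where we exclude degenerate $b$. Let $\theta=(w_1^2,\dots,w_n^2)$ in (b). In both cases $N$ does not depend on $\theta$, and $N\ge1$ by the proof of Lemma 3.2.

The complex solutions $(z,t,\theta)$ of (2) with $t\ne0$ form an irreducible variety $Y$ of dimension $n+1$. Indeed, in (a) it is parameterized by the vectors $(x,t)$ with nonzero entries. In (b) it is parameterized by $t\ne0$ and the complex points of $\mathcal A$.

By Lemma 3.1, the projection of $Y$ to $(t,\theta)$ has fibers of exactly $N$ points over a nonempty open set of real parameters. That set is Zariski dense. Hence the function field of $Y$ has degree $N$ over $k(t)$, where $k=\mathbb C(\theta)$.

Choose a linear function $\ell(z)$ that is a primitive element of this extension. Let $P\in\mathbb C[\lambda,t,\theta]$ be irreducible, of degree $N$ in $\lambda$, with $P(\ell(z),t,\theta)=0$ on $Y$.

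We claim that $P$ is irreducible over $\bar k(t)$, where $\bar k$ is the algebraic closure of $k$. Take a basis $J$ for which all entries of $q^J$ are nonzero in $k$. In its tableau, (2) reads
$$\eta_j=\frac{t^2w_j^2}{q^J_j+(M^J\eta)_j}\qquad(j=1,\dots,n).$$
Iteration from $\eta=0$ gives a solution in formal power series in $t$ over $k$. By the Nullstellensatz, $P$ vanishes on this solution as well, so $P$ has a root $\lambda(t)\in k[[t]]$.

Every automorphism of $\bar k$ over $k$, acting on coefficients, fixes this root. It therefore fixes the monic minimal polynomial of the root over $\bar k(t)$. That polynomial thus has coefficients in $k(t)$, and so has degree $N$. The claim follows.

The coefficients of $P$, as a polynomial in $\lambda$, are coprime in $k[t]$. Hence $P$ is irreducible in $\bar k[\lambda,t]$. The Bertini–Noether theorem [9, Proposition 9.4.3] states that such a polynomial stays irreducible in $\mathbb C[\lambda,t]$ when $\theta$ is specialized outside a proper algebraic subset. We enlarge this subset so that the degree in $\lambda$ stays $N$.

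For such $\theta$, the polynomials $P$ and $\det(\lambda I-\ell(Z(t)))$ have infinitely many common zeros $(\lambda,t)$. So the first divides the second, and $m\ge N$. □

## 4. Consequences for the trajectories

### 4.1. Double roots and derivatives

Suppose that $e\in\Sigma$. Let $T$ be the set of indices $j$ with $x_j=s_j=0$ in every solution of the LCP. The analyticity in the next theorem is due to Stoer and Wechs [19]. What we add is the spectral meaning of $T$.

**Theorem 4.1.** *Let $e\in\Sigma$. Each $z_\sigma$ extends analytically to all real $t$. For $t>0$, the point $z(-t)$ is the center of the orthant whose signs are negative exactly on $T$. The multiplicity of $z(0)$ as a joint eigenvalue of $\mathbf Z(0)$ is one if $T=\emptyset$. Otherwise it is even and at most $2^{|T|}$. For a P-matrix it equals $2^{|T|}$.*

Proof:

Choose a linear $\ell$ that separates the points $z_\sigma(1)$. Then $A_\ell(t)$ has simple spectrum for all but finitely many $t$. By Rellich's theorem [13, Section II.6.1], the eigenprojections of a symmetric matrix that depends analytically on a real parameter extend analytically to the whole real line. We obtain $N$ analytic projections of rank one.

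They commute with $\mathbf Z(t)$ where the spectrum is simple, and hence everywhere. So the joint eigenvalues form $N$ analytic curves satisfying (2). A curve can change orthant only at $t=0$, so these curves extend the $z_\sigma$.

The point $z(0)$ solves the LCP. Put $T_0=\{j\mid x_j(0)=s_j(0)=0\}$, so that $T\subseteq T_0$. By (2), on any of the curves through $z(0)$ the pair $(x_j,s_j)$ vanishes to orders $(1,1)$ if $j\in T_0$. For other $j$ the orders are $(0,2)$ or $(2,0)$.

Let $z^*$ be any solution, and apply (1) to $z(t)-z^*$. The products are $t^2w_j^2-x^*_js_j(t)-s^*_jx_j(t)\le t^2w_j^2$. It follows that $x^*_js_j(t)+s^*_jx_j(t)=O(t^2)$. For $j\in T_0$ this forces $x_j^*=s_j^*=0$. Hence $T_0=T$.

Thus the substitution $t\mapsto-t$ changes exactly the signs in $T$. If $T\ne\emptyset$, it pairs off the curves through $z(0)$. All these curves have positive signs outside $T$, so there are at most $2^{|T|}$ of them.

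For a P-matrix, $\mathbf Z(0)$ is diagonal with entries $\bar z^J$, $J\subseteq[n]$. We have $\bar z^J=z(0)$ if and only if $\eta^J(z(0))=0$, which holds for $2^{|T|}$ sets $J$. □

**Remark.** Sturm's parameter cannot be replaced by $\mu$ in Theorem 3.1. By Weyl's inequality, an eigenvalue of a symmetric matrix polynomial in $\mu$ that tends to zero is $O(\mu)$. For $j\in T$, however, $x_j$ has order $\sqrt\mu$. The example $s=1$, $x=t^2$ shows that degree two is needed as well.

**Theorem 4.2.** *Let $t>0$ and $\sigma\in\Sigma$. For every linear $\ell$,*
$$\ell(\dot z_\sigma)=\phi_\sigma^{\mathrm T}(H_\ell+2tL_\ell)\phi_\sigma . \tag{11}$$
*With $c_{\sigma\tau}=(\phi_\tau^{\mathrm T}\dot\phi_\sigma)^2$, we have $c_{\sigma\tau}=c_{\tau\sigma}\ge0$ and*
$$\ddot z_\sigma=2\sum_{K:\ \beta_K\ne0}\frac{(\phi_\sigma^{\mathrm T}g^K)^2}{\beta_K}\,d^K+2\sum_{\tau\in\Sigma}c_{\sigma\tau}\,(z_\sigma-z_\tau). \tag{12}$$

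Proof:

Write $A=A_\ell(t)$, $\phi=\phi_\sigma$ and $\lambda=\ell(z_\sigma)$. Differentiating $A\phi=\lambda\phi$ gives
$$\dot A\phi=\dot\lambda\phi+(\lambda I-A)\dot\phi .$$
The inner product with $\phi$ yields $\dot\lambda=\phi^{\mathrm T}\dot A\phi$, which is (11). Differentiating again and using $\phi^{\mathrm T}\dot\phi=0$,
$$\ddot\lambda=\phi^{\mathrm T}\ddot A\phi+2\dot\phi^{\mathrm T}\dot A\phi=2\phi^{\mathrm T}L_\ell\phi+2\dot\phi^{\mathrm T}(\lambda I-A)\dot\phi .$$
Expand $\dot\phi\in V$ in the basis $\phi_\tau$. Since $\ell$ is arbitrary, (12) follows. The symmetry of $c$ comes from differentiating $\phi_\sigma^{\mathrm T}\phi_\tau$. □

For a P-matrix the first sum in (12) is empty. The $2^n$ centers then move like particles that repel each other in pairs, with equal and opposite forces.

### 4.2. Linear and quadratic programming

The entries in (6) simplify when $\ell$ is an objective function. Consider
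$$\min\{c^{\mathrm T}x\mid Gx=h,\ x\ge0\},\qquad \max\{h^{\mathrm T}y\mid G^{\mathrm T}y+s=c,\ s\ge0\},$$
where $G\in\mathbb R^{m\times n}$ has rank $m\ge1$. This is a monotone LCP with $\mathcal L=\operatorname{Ker}G\times\operatorname{Img}G^{\mathrm T}$. The family $\mathcal B$ consists of the ordinary bases of $G$, and their objective values are $f_J=c_J^{\mathrm T}G_J^{-1}h$. For $w=e$, the curve $z_\sigma$ is the central path of the program with sign constraints $\sigma_jx_j\ge0$. Let $y_\sigma$ be its dual vector.

Let $\partial$ be the simplicial boundary matrix, with rows indexed by the independent column sets of size $m-1$ and columns indexed by $\mathcal B$. Thus $\partial_{K,J}=(-1)^{i-1}$ if $K$ arises from $J$ by deleting its $i$th smallest element, and $\partial_{K,J}=0$ otherwise.

The matrix $\partial^{\mathrm T}\partial$ is the top Laplacian of the matroid complex of $G$, studied by Kook, Reiner and Stanton [15]. Its diagonal entries are $m$. Its other entries are $\pm1$ for bases that differ by one simplex pivot, and zero otherwise.

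**Theorem 4.3.** *Let $w=e$ and $\mu=t^2>0$. If all bases are primal and dual nondegenerate, then the values $h^{\mathrm T}y_\sigma$, $\sigma\in\Sigma$, are the eigenvalues of*
$$\operatorname{diag}(f_J)-\mu\,\partial^{\mathrm T}\partial . \tag{13}$$
*For arbitrary data, they are the eigenvalues of the compression of (13) to a subspace that does not depend on $\mu$.*

Proof:

Choose $\hat x$ with $G\hat x=h$, and let $\ell(z)=\hat x^{\mathrm T}(c-s)$. On $\mathcal A$ this equals $h^{\mathrm T}y$, so $D_\ell=\operatorname{diag}(f_J)$. All bases have size $m$, so $H_\ell=0$. Scale the $d^K$ so that $(a^K_j)^2=\Delta_{K^j}$.

If $K\in\mathcal K$ has size $m+1$, then $d^K$ has the form $(u,0)$, and $\ell'(d^K)=0$.

The other members of $\mathcal K$ are the independent sets of size $m-1$. For these, $d^K=(0,G^{\mathrm T}r)$ with $r\neq0$ and $G_K^{\mathrm T}r=0$. Hence $a^K=G^{\mathrm T}r$, and (5) gives
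$$\beta_K=r^{\mathrm T}Gx=r^{\mathrm T}h=-\ell'(d^K).$$
The vectors $g^K$ with $\beta_K=0$ are orthogonal to $V$. So on $V$ we have
$$L_\ell=-\sum_{|K|=m-1}g^K(g^K)^{\mathrm T}.$$

Let $J=K\cup\{j\}$ be a basis in which $j$ is the $i$th smallest element. The entry $g^K_J$ is the sign of $r^{\mathrm T}G_j$. Up to a nonzero factor that depends only on $K$, the number $r^{\mathrm T}G_j$ equals $\det[G_j\ G_K]=(-1)^{i-1}\det G_J$.

With $E=\operatorname{diag}(\operatorname{sign}\det G_J)$, the vector $Eg^K$ is therefore row $K$ of $\partial$, up to sign. Thus $A_\ell(t)$ is orthogonally similar to the compression of (13) to $EV$. Now apply (10). □

For $m=1$, Theorem 4.3 is the secular equation of a rank one modification of a diagonal matrix.

**Corollary 4.1.** *Consider linear programs whose bases are all primal and dual nondegenerate, and let $w=e$ and $\mu>0$.*

1. *Averaged over $\sigma\in\Sigma$, the dual center is suboptimal by exactly $m\mu$, and the primal center by exactly $(n-m)\mu$.*
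2. *Suppose that two such programs have the same bases, and that their values $f_J$ differ by at most $\epsilon$. Then their ordered lists of values $h^{\mathrm T}y_\sigma$ differ by at most $\epsilon$ in each position.*

Proof:

By the proof of Lemma 3.2, $J\mapsto\operatorname{sign}q^J$ is a bijection from $\mathcal B$ to $\Sigma$. The basis $J$ is optimal for the corresponding sign constraints, so the optimal values are the $f_J$. Part 1 follows from the trace of (13) and the duality gap $n\mu$. Part 2 is Weyl's inequality, since the two matrices (13) differ by a diagonal matrix of norm at most $\epsilon$. □

For strictly convex quadratic programs, the linear term takes the place of the Laplacian.

**Theorem 4.4.** *Let $M$ be symmetric positive definite, $s=Mx+q$, and $f(x)=\frac12x^{\mathrm T}Mx+q^{\mathrm T}x$. Put $f_J=\min\{f(x)\mid x_{\bar J}=0\}$. For $t>0$, the $2^n$ numbers $f(x_\sigma(t))-\frac12t^2\|w\|^2$ are the eigenvalues of $\operatorname{diag}(f_J)+tH$. Here $H$ is symmetric, is supported on the edges of the $n$-cube, and*
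$$H_{J,J\cup\{j\}}=w_j\operatorname{sign}(\bar s^J_j)\sqrt{(f_J-f_{J\cup\{j\}})/2}\qquad(j\notin J).$$

Proof:

Let $\ell=\frac12q^{\mathrm T}x$. On $\mathcal A$ we have $f=\ell+\frac12x^{\mathrm T}s$, and so $\ell(\bar z^J)=f_J$. For $j\notin J$ and $d^{J,j}=(u,v)$, the symmetry of $M$ gives
$$q^{\mathrm T}u=(\bar s^J)^{\mathrm T}u-(\bar x^J)^{\mathrm T}v=\bar s^J_j .$$
Hence $(H_\ell)_{J,J^j}=w_j\bar s^J_j/\big(2\sqrt{M^J_{jj}}\big)$. Moreover, $\bar z^{J^j}=\bar z^J-(\bar s^J_j/M^J_{jj})\,d^{J,j}$, so $f_J-f_{J^j}=(\bar s^J_j)^2/(2M^J_{jj})$. The claim now follows from (10). □

### 4.3. Convexity

A single central path can have exponentially large total curvature [1]. Taken together, the paths of all orthants obey a convexity law.

**Theorem 4.5.** *Let $F:\mathbb R^{2n}\to\mathbb R$ be convex, and put $\Phi=\sum_{\sigma\in\Sigma}F(z_\sigma)$.*

1. *If $u^{\mathrm T}v=0$ on $\mathcal L$, as in linear programming, then for fixed $w$ and $b$ the function $\Phi$ is convex in $\mu=t^2>0$.*
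2. *If $s=Mx+q$ with a P-matrix $M$, then $\Phi$ is jointly convex in $(tw,q)\in\mathbb R^n_{++}\times\mathbb R^n$.*

Proof:

In case 1, every $M^J_{jj}$ is zero, because it equals $u^{\mathrm T}v$ for $(u,v)=d^{J,j}$. So there are no diagonal pivots, and $\mathbf Z$ is affine in $\mu$. In case 2 we have $\mathcal K=\emptyset$, and $\mathbf Z$ is linear in $(tw,q)$. In both cases $V$ is fixed.

We use the standard argument for the convexity of trace functions. Let $\mathbf Z=\alpha\mathbf Z'+(1-\alpha)\mathbf Z''$ correspond to a convex combination of parameters. Evaluating the quadratic forms at $\phi_\sigma$ gives
$$z_\sigma=\alpha\sum_\tau(\phi_\sigma^{\mathrm T}\phi'_\tau)^2z'_\tau+(1-\alpha)\sum_\tau(\phi_\sigma^{\mathrm T}\phi''_\tau)^2z''_\tau .$$
By Lemma 3.2, both arrays of squared inner products are doubly stochastic. Apply Jensen's inequality and sum over $\sigma$. □

Our last theorem concerns individual trajectories. Sturm [21] remarked that $(\dot x_T(0),\dot s_T(0))$ is a center of a homogeneous LCP. For P-matrices, homogeneous centers control the velocity at every $t$.

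**Theorem 4.6.** *Let $s=Mx+q$ with a P-matrix $M$.*

1. *Let $\zeta_\tau$ be the $2^n$ centers for $q=0$ and $t=1$. For all $q$, $\sigma$ and $t>0$, the velocity $\dot z_\sigma(t)$ lies in their convex hull. In every norm,*
$$\|z_\sigma(t)-z_\sigma(0)\|\le t\max_\tau\|\zeta_\tau\|,$$
*and no smaller constant is valid for all $q$ and $\sigma$.*
2. *For $p\in\mathbb R^n$, the following are equivalent:*
   - *(a) $M_{JJ}^{-\mathrm T}p_J\ge0$ for every nonempty $J$;*
   - *(b) for all $q$, $w>0$ and $t>0$, the positive center maximizes $p^{\mathrm T}x$ among the $2^n$ centers;*
   - *(c) the value of $p^{\mathrm T}x$ at the positive center is a convex function of $(tw,q)$.*

Proof:

1. For linear $\ell$, the matrix $H_\ell$ equals $A_\ell(1)$ of the problem with $q=0$. Let $\phi^0_\tau$ be the unit eigenvectors of that problem. Then (11) gives $\dot z_\sigma=\sum_\tau(\phi_\sigma^{\mathrm T}\phi^0_\tau)^2\zeta_\tau$, which is a convex combination. The bound follows by integration. It is attained for $q=0$, where $z_\tau(t)=t\zeta_\tau$.

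2. Let $\ell=p^{\mathrm T}x$. For $j\in J$ we have $\ell(d^{J,j})=(M_{JJ}^{-\mathrm T}p_J)_j$. So (a) says that $H_\ell$ is entrywise nonnegative.

Assume (a). By (7), the eigenvector $\phi_e$ is positive. The Perron–Frobenius theorem, applied to $A_\ell(t)$ plus a large multiple of $I$, shows that $\phi_e$ belongs to the largest eigenvalue. This is (b).

Assume (b). The largest eigenvalue of a symmetric matrix that is linear in $(tw,q)$ is convex in $(tw,q)$. This gives (c).

Assume (c). Letting $t\downarrow0$, we see that the value $\varphi(q)$ of $\ell$ at the unique solution of the LCP is convex in $q$. On the open cone where $q^J>0$, it equals the linear function $q\mapsto\ell(\bar z^J)$. Each of these linear functions is therefore a global minorant of $\varphi$. Choose $q$ with $q^J>0$. Then
$$0\le\ell(\bar z^J)-\ell(\bar z^{J^j})=\frac{q^J_j}{M^J_{jj}}\,\ell(d^{J,j}),$$
which proves (a). □

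**Remark.** With strict inequalities, (a) says that $p$ is an $n$-step vector for $M^{\mathrm T}$. Pang and Chandrasekaran [18] showed that such a vector exists precisely when the P-matrix $M$ is hidden Minkowski. If $M$ is a nonsingular M-matrix, then every $p\ge0$ satisfies (a), so each coordinate $x_j$ of the positive center is convex in $(tw,q)$.

## 5. Subjects of future research

By Theorem 3.2, the exact parabola is usually too large to compute. Its compression to the span of $\phi_e$ and a few derivatives of $\phi_e$ is small, and one may ask whether the eigenvalues of this compression make better predictors than Taylor polynomials. A second question is whether (12) can be used to bound the iteration count of Sturm's algorithm in terms of the pivot graph. Finally, we used sufficiency both for the existence of the centers and for the symmetry of (6). We do not know the largest class of LCPs for which a symmetric matrix parabola exists.
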